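\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{framework}[theorem]{Framework}
\numberwithin{equation}{section}
\newcommand{\hot}{\mathbin{\hat\otimes}}
\newcommand{\F}{\overline{\operatorname F}}
\newcommand{\rr}{\overline r}
\newcommand{\hp}{\widehat p}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\dd}{\mathsf d}
\newcommand{\cc}{\mathsf c}
\DeclareMathOperator{\pj}{pj}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

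\title[Robust $Q$-learning at every discount factor]{Robust $Q$-learning for mean-field control at every discount factor: optimal table exponent and optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study tabular robust $Q$-learning for discrete-time mean-field control when the law of the common noise ranges over a Wasserstein ball. Lauri\`ere, Neufeld and Park proved finite-time bounds for discount factors $\beta$ below a threshold of at most $1/3$. We give an algorithm that works for every $\beta<1$ and only samples the reference law. The number of samples it needs is minimax optimal up to a universal constant, and the covering time enters the iteration bound additively. If a transition involves $k$ agents on average, the discretization error is of first order when $\beta^2k<1$ and has exponent $2\log(1/\beta)/\log k$ when $\beta^2k>1$. The latter is twice the exponent attainable on the uniform grid, and no model-independent table has a better exponent for all finite state spaces.
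\end{abstract}
\maketitle

\section{Introduction}
In mean-field control (MFC), a planner steers the distribution of a large population of cooperative agents. A common noise makes this distribution random, and a planner who distrusts the law of that noise may optimize against all laws within Wasserstein distance $m$ of a reference law $\hp$. The resulting optimal $Q$-function $Q^*$ depends on a law on the state space $S$ and a kernel from $S$ to the action space $A$.

A tabular method for $Q^*$ makes two errors. It replaces a continuum of arguments by a finite table, and it replaces expectations by samples. Lauri\`ere, Neufeld and Park \cite[Theorems 2.15 and 2.17]{LNP} bound both. Their discretization error is linear in the mesh. Up to logarithms and model constants, their asynchronous algorithm comes within $\varepsilon$ of that error after
\begin{equation}\label{eq:old}
T_{\rm cov}^{5+1/w}\varepsilon^{-2/w}+T_{\rm cov}^{1/(1-w)}
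\end{equation}
iterations. Here $w\in(\frac12,1)$, and the covering time $T_{\rm cov}$ is at least the size of the table. The result requires $\beta<\frac13\wedge(2C_{\rm F})^{-1}$, where $C_{\rm F}$ is a Lipschitz constant of the dynamics. Each update also integrates exactly against $\hp$ to find a dual multiplier.

This article removes these requirements and determines how large the table and the sample have to be. Write $H:=(1-\beta)^{-1}$.

First, Theorem \ref{thm:main} gives a finite-time bound for a modified algorithm at every $\beta\in[0,1)$ and $m\ge0$. For rewards of unit size and confidence $1-\delta$, it replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
O\Big(\frac{(H^3+\rho H^4)(|E^0|+\log(1/\delta))}{\varepsilon^2}+T_{\rm cov}H\log\frac{4H}{\varepsilon}\Big).
\end{equation}
Here $E^0$ is the common-noise space and $\rho$ bounds the mass that can be moved inside the Wasserstein ball. The first term does not involve the table, and Theorem \ref{thm:samples} shows that it is optimal.

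Second, we treat interacting dynamics, which can amplify rounding errors. Suppose that a transition involves $k>1$ agents on average, and put
\begin{equation}\label{eq:theta}
\theta:=\frac{\log(1/\beta)}{\log k},\qquad D:=|S||A|-1.
\end{equation}
With $N$ entries, the uniform grid used in \cite{LNP} cannot guarantee an error below order $N^{-\min\{1,\theta\}/D}$. Our table has error $O(N^{-\min\{1,2\theta\}/D})$, with an extra logarithm if $2\theta=1$. For large discount factors it therefore needs only about the square root of the number of entries. The reason is that one transition can multiply total variation distances by $k$, but Hellinger distances only by $\sqrt k$. Theorem \ref{thm:table} shows that the exponent $\min\{1,2\theta\}$ is the best one valid for all state spaces.

Finally, our bounds apply to the three examples of \cite{LNP} at the discount factors used there, all of which exceed $1/3$.

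\subsection{Related literature}
Tabular learning on a discretized simplex is due to Carmona, Lauri\`ere and Tan \cite{CLT}, and its robust version to \cite{LNP}. H\"older exponents of the form $\min\{1,\theta\}$, with a Lipschitz constant in place of $k$, appear in the work of Motte and Pham \cite{MP}. Our quantizer combines simplicial interpolation, as used by Lovejoy \cite{Lov}, with a change of coordinates of the kind used to compress distributions \cite{ATP}. McAllester and Singh \cite{MS} controlled the accumulation of errors in approximate filters by an information divergence. The condition $\beta^2k=1$ has the form of the Kesten--Stigum threshold for broadcasting on trees \cite{KS,EKPS}. Our lower bound borrows from that subject the idea of taking a majority once every several generations \cite{Mos}.

On the statistical side, Wang, Meng, Si, Blanchet and Zhou \cite{WMSBZ} showed that $T^{-1/2}$ is the minimax rate in the sample size $T$ for Wasserstein-robust control with known dynamics. Our contribution is the sharp joint dependence on the horizon, the radius, the noise space and the confidence, attained by an asynchronous iteration. Without robustness, the factor $H^3$ and the variance cancellation behind it go back to \cite{AMK}. See \cite{ZC} for plug-in bounds that are sharp up to constants, and \cite{PRAP} for exogenous noise. A nominal term plus a term proportional to the radius also appears for average-reward problems with total variation uncertainty \cite{YCC}. Asynchronous value iteration on a continually re-estimated model is classical \cite{GB}.

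\subsection{Outline of the article}
Section \ref{sec:alg} contains the algorithm and the main theorems, and Section \ref{sec:ex} the examples. The discretization error is analyzed in Section \ref{sec:disc}. Section \ref{sec:proofs} bounds the sampling error and proves the lower bounds.

\section{$Q$-learning algorithm for robust mean-field control}\label{sec:alg}
\subsection{Optimal $Q$-function}
Let $S,A,E^0$ be finite subsets of Euclidean spaces, with $|S|,|E^0|\ge2$. For a finite set $X$, let $\overline X$ be the set of laws on $X$, and write $p(f):=\sum_xp(x)f(x)$. We use the Wasserstein distances $W_q$ and
\[
\TV(\mu,\nu):=\tfrac12\sum_x|\mu(x)-\nu(x)|,\qquad \dd(\mu,\nu):=|\sqrt\mu-\sqrt\nu|,
\]
where $|\cdot|$ is the Euclidean norm. Thus $\dd^2(\mu,\nu)=2-2\langle\sqrt\mu,\sqrt\nu\rangle$, and $\TV\le\dd$ by Cauchy--Schwarz. Let $\Delta$ and $\underline\Delta$ be the largest and smallest distances between distinct points of $S\times A$. Let $\Pi$ be the set of kernels from $S$ to $A$, and put $(\mu\hot\pi)(s,a):=\mu(s)\pi(a|s)$.

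A \emph{model} consists of a lifted transition $\F:\overline{S\times A}\times E^0\to\overline S$ and a bounded lifted reward $\rr:\overline{S\times A}\to\mathbb R$. Fix $\beta\in[0,1)$, $m\ge0$, $q\ge1$ and $\hp\in\overline{E^0}$. For $p\in\overline{E^0}$ and $f:E^0\to\mathbb R$, set
\[
\Phi_p(f):=\min\{p'(f):W_q(p',p)\le m\},\qquad
\rho:=\min\Big\{1,\frac{m^q}{\min_{e\ne e'}|e-e'|^q}\Big\}.
\]
Note that $W_q(p',p)\le m$ implies $\TV(p',p)\le\rho$. The map $\Phi_p$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in the supremum norm. By Banach's theorem there is a unique bounded $Q^*:\overline S\times\Pi\to\mathbb R$ with
\begin{equation}\label{eq:Q}
Q^*(\mu,\pi)=\rr(\mu\hot\pi)+\beta\,\Phi_{\hp}\big(v^*(\F(\mu\hot\pi,\cdot))\big),\qquad v^*:=\sup_{\pi}Q^*(\cdot,\pi).
\end{equation}
This is the learning target \cite[(1.4)]{LNP}.

\begin{definition}
A model has \emph{order} $k\in[1,\infty)$ if
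\[
\F(\Lambda,e)=\sum_{j\ge1}w_j\sum_{x\in(S\times A)^j}\Lambda^{\otimes j}(x)\,P_{j,e}(\cdot|x)
\]
for some probability weights $(w_j)$ with $\sum_jjw_j\le k$ and kernels $P_{j,e}$ from $(S\times A)^j$ to $S$.
\end{definition}
In words, with probability $w_j$ an agent meets $j-1$ others drawn from the population. Her next state then depends on the states and actions in this group.

\begin{assumption}\label{as:r}
There is $L>0$ such that $|\rr|\le L$ and $|\rr(\Lambda)-\rr(\Lambda')|\le L\TV(\Lambda,\Lambda')$ for all $\Lambda,\Lambda'$.
\end{assumption}

\begin{remark}\label{rem:source}
Every model admitted in \cite{LNP} has order $1$ and satisfies Assumption \ref{as:r}. There $\F(\Lambda,e)$ is the law of $\operatorname F(s,a,\Lambda,\xi,e)\in S$, where $(s,a)\sim\Lambda$ and $\xi$ is an independent noise with finitely many values. By \cite[Assumption 2.2(i)]{LNP}, $\operatorname F$ is Lipschitz in $\Lambda$ in the mean over $\xi$. So for each value of $\xi$ of positive probability, $\Lambda\mapsto\operatorname F(s,a,\Lambda,\xi,e)$ is a continuous map from a connected set to a finite set. It is therefore constant, which gives order $1$. Moreover $\rr(\Lambda)=\Lambda(r(\cdot,\cdot,\Lambda))$, where $|r|\le C_{r,\infty}$ and $r$ is $C_r$-Lipschitz in $\Lambda$ for $W_1$. Hence $L=2C_{r,\infty}+C_r\Delta$ is admissible.
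\end{remark}

\subsection{$Q$-learning algorithm}
We round the square root of a law, and interpolate with weights that preserve its direction.

\begin{definition}\label{def:grid}
Fix $h\in(0,\frac12]$. For a finite set $X$ and $\mu\in\overline X$, let $U$ be uniform on $[0,1)$ and put
\[
Y(x):=\Big\lfloor\frac{\sqrt{|X|\mu(x)}}{2h}+U\Big\rfloor,\qquad [Y](x):=\frac{Y(x)^2}{|Y|^2},\qquad
R_X(\cdot|\mu):=\frac{\E\big[|Y|\,\delta_{[Y]}\big]}{\E|Y|}.
\]
Here $Y\neq0$ because $\max_x\mu(x)\ge1/|X|$. Let $\check X\subset\overline X$ be the set of all values of $[Y]$ as $\mu$ and $U$ vary. Put $R:=R_S$, $\check\Pi:=\check A^S\subset\Pi$ and $\Z:=\check S\times\check\Pi$. The projection $\pj:\overline S\times\Pi\to\Z$ replaces $\mu$ and each $\pi(\cdot|s)$ by a $\dd$-nearest grid point.
\end{definition}

For $Q:\Z\to\mathbb R$ and $z=(\check\mu,\check\pi)\in\Z$, define
\[
J^Q_z(e):=\sum_{\nu\in\check S}R\big(\nu\big|\F(\check\mu\hot\check\pi,e)\big)\max_{\pi'\in\check\Pi}Q(\nu,\pi'),\qquad
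\mathcal H_pQ(z):=\rr(\check\mu\hot\check\pi)+\beta\,\Phi_p(J^Q_z).
\]

\begin{framework}\label{fr}
Let $(\varepsilon^0_t)_{t\ge1}$ be i.i.d.\ with law $\hp$, and let $p_t:=\frac1t\sum_{i\le t}\delta_{\varepsilon_i^0}$. Let $\mathcal U_1,\mathcal U_2,\ldots\subseteq\Z$ be random sets, any $T_{\rm cov}$ consecutive ones of which cover $\Z$. Start from a table with $|\check Q_0|\le LH$ and set
\[
\check Q_t(z):=\begin{cases}\mathcal H_{p_t}\check Q_{t-1}(z),&z\in\mathcal U_t,\\ \check Q_{t-1}(z),&z\notin\mathcal U_t.\end{cases}
\]
\end{framework}
The synchronous scheme has $\mathcal U_t=\Z$ and $T_{\rm cov}=1$. In the asynchronous scheme each $\mathcal U_t$ is a singleton. The sets may depend on the samples in any way.

\begin{remark}
The update is computed from the Wasserstein duality formula (see \cite[Lemma 2.8]{LNP}), which we write as
\begin{equation}\label{eq:dual}
\Phi_p(g)=p(g)-\inf_{\lambda\ge0}\{p(g_\lambda)+\lambda m^q\},\qquad g_\lambda(e):=\max_{e'}\{g(e)-g(e')-\lambda|e-e'|^q\}.
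\end{equation}
As in \cite{LNP}, one update evaluates $\rr$ once, evaluates $\F$ at each $e\in E^0$, and solves a scalar dual problem. Each $R(\cdot|\mu)$ has at most $|S|+1$ atoms, because each coordinate of $Y$ jumps at most once as $U$ increases.
\end{remark}

\subsection{Main theorems}
We measure the error as in \cite{LNP}, by
\[
\err_T:=\sup_{(\mu,\pi)\in\overline S\times\Pi}\big|\check Q_T(\pj(\mu,\pi))-Q^*(\mu,\pi)\big|.
\]

\begin{theorem}\label{thm:main}
Let $\beta\in[0,1)$ and $m\ge0$, and let Assumption \ref{as:r} hold. The table satisfies $|\Z|\le(130/h)^D$. For $T\ge1$ and $\delta\in(0,1)$, put
\[
\Gamma:=\min\{2|E^0|,\log(8T|\Z|)\}+2\log(1/\delta).
\]
In each of the following cases, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\err_T\le L\,\mathcal E(h)+24L\sqrt{\frac{(H^3+\rho H^4)\Gamma}{T}}+2LH\beta^{\lfloor T/(2T_{\rm cov})\rfloor}.
\end{equation}
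\begin{itemize}
\item[(i)] The model has order $k$, and $\mathcal E(h):=\sum_{t\ge0}\beta^t\min\{1,h\sqrt{2(1+k+\dots+k^t)}\}$. In this case, with $C$ depending only on $\beta$ and $k$,
\begin{equation}\label{eq:regimes}
\mathcal E(h)\le\begin{cases}\sqrt2\,(1-\beta\sqrt k)^{-3/2}\,h,&\beta^2k<1,\\ C\,h\log(1/h),&\beta^2k=1,\\ C\,h^{2\theta},&\beta^2k>1.\end{cases}
\end{equation}
\item[(ii)] Each $\F(\cdot,e)$ is $\ell$-Lipschitz for $W_1$, and $\mathcal E(h):=\sum_{t\ge0}\beta^t\min\{1,2h(\Delta/\underline\Delta)(1+\ell+\dots+\ell^t)\}$. In this case $\mathcal E(h)\to0$ as $h\to0$, and $\mathcal E(h)=O(h)$ if $\beta\ell<1$.
\end{itemize}
\end{theorem}

By Remark \ref{rem:source}, the first line of \eqref{eq:regimes} applies to all models of \cite{LNP} at every discount factor. Part (ii) covers Lipschitz interactions that need not have a finite order.

\begin{cor}\label{cor}
In either case of Theorem \ref{thm:main}, $\limsup_T\err_T\le L\mathcal E(h)$ almost surely, and $\err_T\le L\mathcal E(h)+O_{\mathbb P}(T^{-1/2})$. For $\varepsilon\in(0,LH]$, we have $\mathbb P(\err_T\le L\mathcal E(h)+\varepsilon)\ge1-\delta$ whenever
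\[
T\ge\max\Big\{\frac{4608L^2(H^3+\rho H^4)(|E^0|+\log(1/\delta))}{\varepsilon^2},\ 2T_{\rm cov}\Big\lceil H\log\frac{4LH}\varepsilon\Big\rceil\Big\}.
\]
\end{cor}
The corresponding rate in \cite[Corollary 2.19]{LNP} is $\sqrt{T^{-w}\log T}$ with $w<1$.

The next theorem limits the accuracy of a table, however its entries are computed.

\begin{theorem}\label{thm:table}
Let $k>1$ and $\beta\in(0,1)$, and let $\theta,D$ be as in \eqref{eq:theta}. The following hold for all $A,E^0,\hp$ and $m$.
\begin{itemize}
\item[(i)] Let $\gamma>\min\{1,2\theta\}$. If $|S|$ is large enough in terms of $(\beta,k,\gamma)$, there is $c>0$ with the following property. For every $N$ and every map $\iota:\overline S\times\Pi\to\{1,\dots,N\}$, some model of order $k$ with $L=1$ satisfies
\[
\inf_{G\in\mathbb R^N}\ \sup_{\mu,\pi}|G(\iota(\mu,\pi))-Q^*(\mu,\pi)|\ge cN^{-\gamma/D}.
\]
\item[(ii)] Let $\iota_n$ be a $W_1$-nearest-point map onto the uniform grid $\{\mu\in\overline S:n\mu\in\mathbb Z^S\}$. For every $S$ there are $c>0$ and a model of order $k$ with $L=1$ such that, for all $n\ge1$ and all real functions $G$,
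\[
\sup_{\mu,\pi}|G(\iota_n(\mu),\pi)-Q^*(\mu,\pi)|\ge c\,n^{-\min\{1,\theta\}}.
\]
\end{itemize}
\end{theorem}
Uniform grids of step $1/n$ on $\overline S$ and $\overline A$ give a table of size of order $n^D$. So (ii) is to be compared with \eqref{eq:regimes} at $h=1/n$.

\begin{theorem}\label{thm:samples}
There is a universal $c>0$ with the following property. Let $n\ge1$, $\beta\in[\frac34,1)$, $\rho\in[0,\frac14]$, $\delta\in(0,\frac14]$ and $\varepsilon\in(0,H/160]$. There is a model of order $1$ with this value of $\rho$, with $L=9$, $|E^0|=2n+1$, $|S|=2|E^0|$ and $|A|=2$, for which the following holds. If an estimator based on $T$ samples from $\hp$ is uniformly within $\varepsilon$ of $Q^*$ with probability at least $1-\delta$, for every $\hp$, then
\[
T\ge c\,\frac{(H^3+\rho H^4)(|E^0|+\log(1/\delta))}{\varepsilon^2}.
\]
\end{theorem}

\begin{remark}
We record the limits of these statements. They concern the solution of \eqref{eq:Q}. Its identification with an open-loop control value is given in \cite[Section 4.1]{LNP} under the assumptions made there, and we do not extend it. Theorem \ref{thm:table}(i) leaves room for better exponents on a fixed state space, or for tables adapted to the model. Theorem \ref{thm:samples} concerns procedures that see $\hp$ only through samples. If $\hp$ is known, one may take $p_t=\hp$, and the middle term of \eqref{eq:main} disappears. We do not claim that the last term of \eqref{eq:main} is optimal.
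\end{remark}

\section{Examples}\label{sec:ex}
We check our hypotheses on the models of \cite[Section 3]{LNP}. Their rewards are linear or quadratic in $\Lambda$, so Assumption \ref{as:r} holds.

\subsection{Systemic risk}
The next state of an institution depends only on its state, its action and the common shock. The model has order $1$, and the discretization error is $O(h)$ at every discount factor.

\subsection{Epidemics}
In the SIS model $\beta=\frac12$. Let $x$ be the infected mass and $y$ the mass of susceptible agents who do not distance. The next infected mass is $0.7x+exy$, clipped to $[0,1]$, where $e\in\{0.5,0.81,1.8\}$. Near the disease-free state this map can expand distances by a factor arbitrarily close to $2.5$. Hence no $W_1$-Lipschitz constant $\ell$ satisfies $\beta\ell<1$.

Now draw four agents from $\Lambda$, and let $i$ and $j$ count those of the two types above. Then $g:=0.175\,i+e\,ij/12$ has mean $0.7x+exy$. On $\{i+j\le4\}$ we have $0\le g\le0.975$, so the clipping is inactive. Take $w_4=0.975$, with output ``infected'' with probability $g/0.975$, and $w_1=0.025$, with output ``susceptible''. The model thus has order $k=3.925$. Since $\beta^2k<1$, the discretization error is $O(h)$.

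The SEIR transition is Lipschitz in $\Lambda$, so Theorem \ref{thm:main}(ii) applies at its discount factor $\beta=0.9$.

\section{From mean-field control to a finite table}\label{sec:disc}
\subsection{Transitions and rounding in Hellinger distance}
A transition multiplies $\dd^2$ by at most $k$, and a rounding adds at most $h^2$ to it.

\begin{lemma}\label{lem:order}
If the model has order $k$, then $\dd^2(\F(\Lambda,e),\F(\Lambda',e))\le k\,\dd^2(\Lambda,\Lambda')$.
\end{lemma}
\begin{proof}
Let $B:=\langle\sqrt\Lambda,\sqrt{\Lambda'}\rangle\in[0,1]$. For each $s\in S$, Cauchy--Schwarz gives
\[
\sqrt{\F(\Lambda,e)(s)\,\F(\Lambda',e)(s)}\ge\sum_jw_j\sum_x\sqrt{\Lambda^{\otimes j}(x)\Lambda'^{\otimes j}(x)}\,P_{j,e}(s|x).
\]
The sum over $s$ of the right side equals $\sum_jw_jB^j$. This is at least $1-k(1-B)$, because $B^j\ge1-j(1-B)$.
\end{proof}

\begin{lemma}\label{lem:grid}
The objects of Definition \ref{def:grid} have the following properties.
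\begin{itemize}
\item[(i)] $|\check X|\le(130/h)^{|X|-1}$.
\item[(ii)] $\sum_\nu R_X(\nu|\mu')\,\dd^2(\nu,\mu)\le\dd^2(\mu',\mu)+h^2$ for all $\mu,\mu'\in\overline X$. In particular, every law is within distance $h$ of $\check X$.
\item[(iii)] If $\check\pi$ is the projection of $\pi$, then $\dd^2(\mu'\hot\check\pi,\mu\hot\pi)\le\dd^2(\mu',\mu)+h^2$ for all $\mu,\mu'\in\overline S$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $n:=|X|$ and $M:=\sqrt n/(2h)$.

(i) We may assume $n\ge2$. Since $|Y-M\sqrt\mu|\le\sqrt n$, the unit cubes centered at the possible values of $Y$ lie in the shell $\{y:||y|-M|\le\frac32\sqrt n\}$. Its outer radius is at most $5\sqrt n/(4h)$, and the unit ball has volume at most $(2\pi\mathrm e/n)^{n/2}$. So the shell has volume at most $3n(2\pi\mathrm e)^{n/2}(5/(4h))^{n-1}$. Now use $3n\le6^{n-1}$, $n/2\le n-1$ and $15\pi\mathrm e<130$.

(ii) Build $Y$ from $\mu'$. Then $\E Y=M\sqrt{\mu'}$, and each coordinate has variance at most $\frac14$. Thus $(\E|Y|)^2\le M^2+n/4=M^2(1+h^2)$. Coordinatewise,
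\[
\sum_\nu R_X(\nu|\mu')\sqrt\nu=\frac{\E Y}{\E|Y|}\ge\frac{\sqrt{\mu'}}{\sqrt{1+h^2}}\ge\Big(1-\frac{h^2}2\Big)\sqrt{\mu'}.
\]
Take the inner product with $\sqrt\mu$. The last assertion is the case $\mu=\mu'$.

(iii) By (ii), $\langle\sqrt{\check\pi(\cdot|s)},\sqrt{\pi(\cdot|s)}\rangle\ge1-h^2/2$ for each $s$. Multiply by $\sqrt{\mu'(s)\mu(s)}$ and sum over $s$.
\end{proof}

\subsection{Discretized $Q$-function}
Let $\check Q^*$ be the fixed point of the $\beta$-contraction $\mathcal H_{\hp}$. It satisfies $|\check Q^*|\le LH$.

\begin{proposition}\label{prop:disc}
In either case of Theorem \ref{thm:main}, $|\check Q^*(\pj(\mu,\pi))-Q^*(\mu,\pi)|\le L\mathcal E(h)$ for all $(\mu,\pi)$.
\end{proposition}
\begin{proof}
\emph{Step 1.} In case (i), put $\cc:=\dd^2$, $\ell:=k$, $\eta:=h^2$ and $\psi(u):=L\min\{1,\sqrt u\}$. In case (ii), put $\cc:=W_1$, $\eta:=\Delta h$ and $\psi(u):=L\min\{1,u/\underline\Delta\}$. In both cases:
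\begin{itemize}
\item[(a)] $|\rr(\Lambda)-\rr(\Lambda')|\le\psi(\cc(\Lambda,\Lambda'))$ and $\cc(\F(\Lambda,e),\F(\Lambda',e))\le\ell\,\cc(\Lambda,\Lambda')$;
\item[(b)] $\sum_\nu R(\nu|\mu')\cc(\nu,\mu)\le\cc(\mu',\mu)+\eta$;
\item[(c)] for all $\mu,\mu',\pi$, some $\check\pi\in\check\Pi$ has $\cc(\mu'\hot\check\pi,\mu\hot\pi)\le\cc(\mu',\mu)+\eta$;
\item[(d)] $\cc(\check\mu\hot\check\pi,\mu\hot\pi)\le2\eta$ when $(\check\mu,\check\pi)=\pj(\mu,\pi)$.
\end{itemize}
In case (i) these follow from Assumption \ref{as:r} and Lemmas \ref{lem:order} and \ref{lem:grid}. In case (ii), properties (a), (b) and (d) follow from $\underline\Delta\TV\le W_1\le\Delta\dd$, Lemma \ref{lem:grid}, and the triangle and Jensen inequalities. For (c), let $(s,s')$ be an optimal coupling of $(\mu,\mu')$, draw $a\sim\pi(\cdot|s)$, and write the law of $(s',a)$ as $\mu'\hot\pi'$. Then $W_1(\mu'\hot\pi',\mu\hot\pi)\le W_1(\mu',\mu)$, and projecting $\pi'$ adds at most $\Delta h$.

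\emph{Step 2.} The function
\[
\omega(u):=\sum_{t\ge0}\beta^t\psi\Big(\ell^tu+2\eta\sum_{0\le i<t}\ell^i\Big)
\]
is nonnegative, concave and nondecreasing, and $\omega(u)=\psi(u)+\beta\omega(\ell u+2\eta)$. Suppose that bounded functions $\check Q$ on $\Z$ and $Q$ on $\overline S\times\Pi$ satisfy, at all arguments,
\begin{equation}\label{eq:inv}
|\check Q(\check\mu,\check\pi)-Q(\mu,\pi)|\le\omega\big(\cc(\check\mu\hot\check\pi,\mu\hot\pi)\big).
\end{equation}
Let $\check v$ and $v$ be their suprema over the second argument. Applying (c) in both directions, and using $\check\Pi\subset\Pi$, we get $|\check v(\nu)-v(\mu)|\le\omega(\cc(\nu,\mu)+\eta)$. Jensen's inequality and (b) then give
\[
\Big|\sum_\nu R(\nu|\mu')\check v(\nu)-v(\mu)\Big|\le\omega(\cc(\mu',\mu)+2\eta).
\]
Let $z=(\check\mu,\check\pi)$ and $u:=\cc(\check\mu\hot\check\pi,\mu\hot\pi)$. By (a), $|J_z^{\check Q}(e)-v(\F(\mu\hot\pi,e))|\le\omega(\ell u+2\eta)$ for every $e$. Since $\Phi_{\hp}$ is $1$-Lipschitz, the Bellman images of $\check Q$ and $Q$ differ at these arguments by at most $\psi(u)+\beta\omega(\ell u+2\eta)=\omega(u)$.

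So value iteration preserves \eqref{eq:inv}. The inequality holds for $\check Q=0$ and $Q=0$, and hence for $\check Q^*$ and $Q^*$. It remains to use (d) and $\omega(2\eta)=L\mathcal E(h)$.
\end{proof}

\section{Proofs for convergence and optimality}\label{sec:proofs}
We begin with a deviation bound for the worst-case expectation. Variances are taken under $\hp$ unless indicated, and $\bar\rho:=\rho+1/H$. We use Agrawal's inequality \cite[Theorem I.3]{Agr}:
\begin{equation}\label{eq:agr}
\E\exp\big(s\KL(p_n\|\hp)\big)\le(1-s/n)^{-(|E^0|-1)},\qquad0\le s<n.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\mathcal G$ be a nonempty finite set of functions on $E^0$, each of oscillation at most $2$. Let $n\ge1$, $\alpha\in(0,\frac14]$, $\delta\in(0,1)$ and $\Gamma\ge\min\{2|E^0|,\log(4n|\mathcal G|)\}+2\log(1/\delta)$. With probability at least $1-\delta$,
\[
|\Phi_{p_t}(g)-\Phi_{\hp}(g)|\le\alpha\Var(g)+4\alpha\rho+\frac{3\Gamma}{\alpha n}\qquad\text{for all }t\ge n,\ g\in\mathcal G.
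\]
\end{lemma}
\begin{proof}
Put $a:=\Gamma/(\alpha n)\ge4/n$. Call a function $u$ of oscillation at most $2$ \emph{good} if
\[
|p_t(u)-\hp(u)|\le\alpha\Var(u)+a\qquad\text{for all }t\ge n.
\]
Since $\mathrm e^x\le1+x+x^2$ for $x\le1$, every $u$ of oscillation at most $2$ satisfies
\begin{equation}\label{eq:mgf}
\log\hp\big(\mathrm e^{\pm\alpha(u-\hp(u))}\big)\le\alpha^2\Var(u).
\end{equation}
The functions $g_\lambda$ in \eqref{eq:dual} take values in $[0,2]$, so $\Var(g_\lambda)\le2\hp(g_\lambda)$. We claim that, with probability at least $1-\delta$, every $g\in\mathcal G$ is good and
\begin{equation}\label{eq:rel}
|p_t(g_\lambda)-\hp(g_\lambda)|\le2\alpha\hp(g_\lambda)+2a\qquad\text{for all }\lambda\ge0,\ t\ge n.
\end{equation}

Suppose first that $\Gamma\ge2|E^0|+2\log(1/\delta)$. The sequence $(p_t)$ is a backward martingale, and $\exp(\frac n2\KL(\cdot\|\hp))$ is convex. Doob's inequality and \eqref{eq:agr} give
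\[
\mathbb P\Big(\sup_{t\ge n}\KL(p_t\|\hp)>\Gamma/n\Big)\le2^{|E^0|-1}\mathrm e^{-\Gamma/2}\le\delta.
\]
Outside this event, \eqref{eq:mgf} and the entropy inequality $p_t(f)\le\KL(p_t\|\hp)+\log\hp(\mathrm e^f)$ show that every $u$ is good. The claim follows in this case.

Otherwise $\Gamma\ge\log(4n|\mathcal G|/\delta)$. By \eqref{eq:mgf}, the two processes $\exp\big(t[\pm\alpha(p_t(u)-\hp(u))-\alpha^2\Var(u)]\big)$ are supermartingales started at $1$. By Ville's maximal inequality, a fixed $u$ is good with probability at least $1-2\mathrm e^{-\Gamma}$. For each $g$, the map $\lambda\mapsto g_\lambda$ is continuous, nonincreasing and eventually zero. Choose $0=\lambda_0\le\dots\le\lambda_n$ with $g_{\lambda_n}=0$ and $\hp(g_{\lambda_{i-1}}-g_{\lambda_i})\le2/n$. The functions $g,g_{\lambda_0},\dots,g_{\lambda_{n-1}}$, for $g\in\mathcal G$, number at most $2n|\mathcal G|$. So all are good with probability at least $1-\delta$. Bounding $g_\lambda$ by its two neighbors then gives \eqref{eq:rel}, because the extra error is at most $(1+2\alpha)2/n\le a$.

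Finally, let $I_p$ be the infimum in \eqref{eq:dual}. Since $\lambda m^q\ge0$, \eqref{eq:rel} implies $|I_{p_t}-I_{\hp}|\le2\alpha I_{\hp}+2a$. Also $I_{\hp}=\hp(g)-\Phi_{\hp}(g)\le2\rho$. Adding the bound on $|p_t(g)-\hp(g)|$ completes the proof.
\end{proof}

The iterates depend on the samples, so we do not apply Lemma \ref{lem:conc} to them. We instead trap them between two deterministic tables, whose curvature cancels the variance term. The argument works for any finite grids and any kernel $R$, including the projection of \cite{LNP}.

\begin{proposition}\label{prop:stat}
If $|\rr|\le L$, then with probability at least $1-\delta$ the quantity $\max_\Z|\check Q_T-\check Q^*|$ is at most the sum of the last two terms of \eqref{eq:main}.
\end{proposition}
\begin{proof}
Divide rewards and tables by $LH$. Then $|\rr|\le1/H$, $|\check Q^*|\le1$ and, by induction, $|\check Q_t|\le1$. Put $n:=\lceil T/2\rceil$ and $\kappa:=\sqrt{2\Gamma/(n\bar\rho)}$. Since $12H\kappa\bar\rho\le24H\sqrt{\bar\rho\,\Gamma/T}$, it suffices to prove
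\begin{equation}\label{eq:goal}
\max_\Z|\check Q_T-\check Q^*|\le12H\kappa\bar\rho+2\beta^{\lfloor T/(2T_{\rm cov})\rfloor}.
\end{equation}
This is trivial if $\kappa>\frac12$, because $H\bar\rho\ge1$. Assume $\kappa\le\frac12$. The maps $\varphi_\pm(x):=x\mp\kappa x^2$ are then nondecreasing and $2$-Lipschitz on $[-1,1]$, with oscillation $2$. Define
\[
b:=11H\kappa\bar\rho,\qquad Q^\pm:=\varphi_\pm(\check Q^*)\pm b.
\]
Then $Q^-\le\check Q^*\le Q^+$ and $|Q^\pm-\check Q^*|\le b$.

\emph{Step 1.} Write $f_z:=J_z^{\check Q^*}$ and $\phi_z:=\Phi_{\hp}(f_z)$. For any law $p$,
\[
p(\varphi_\pm\circ f_z)=\varphi_\pm(p(f_z))\mp\kappa\Var_p(f_z).
\]
If $W_q(p,\hp)\le m$, then $|\Var_p(f_z)-\Var(f_z)|\le4\rho$. Indeed, $\Var_p(f_z)=\min_{|c|\le1}p((f_z-c)^2)$, and the integrands take values in $[0,4]$. Minimizing over $p$ gives
\begin{align*}
\Phi_{\hp}(\varphi_+\circ f_z)&\le\varphi_+(\phi_z)-\kappa\Var(f_z)+4\kappa\rho,\\
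\Phi_{\hp}(\varphi_-\circ f_z)&\ge\varphi_-(\phi_z)+\kappa\Var(f_z)-4\kappa\rho.
\end{align*}
Apply Lemma \ref{lem:conc} with $\alpha=\kappa/4$ to the at most $2|\Z|$ deterministic functions $\varphi_\pm\circ f_z$. Their variances are at most $4\Var(f_z)$, and $3\Gamma/(\alpha n)=6\kappa\bar\rho$. Put $\eta:=5\kappa\rho+6\kappa\bar\rho$. With probability at least $1-\delta$, for all $t\ge n$ and all $z$,
\begin{equation}\label{eq:event}
\Phi_{p_t}(\varphi_+\circ f_z)\le\varphi_+(\phi_z)+\eta,\qquad\Phi_{p_t}(\varphi_-\circ f_z)\ge\varphi_-(\phi_z)-\eta.
\end{equation}
We work on this event.

\emph{Step 2.} Write $\check Q^*(z)=r_z+\beta\phi_z$, where $|r_z|\le1/H$ and $|\phi_z|\le1$. Then
\[
|\check Q^*(z)^2-\beta\phi_z^2|=|r_z^2+2\beta r_z\phi_z-\beta(1-\beta)\phi_z^2|\le3/H.
\]
As $\varphi_+$ is nondecreasing and concave, $J_z^{Q^+}\le\varphi_+\circ f_z+b$. For $t\ge n$, \eqref{eq:event} therefore gives
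\[
\mathcal H_{p_t}Q^+(z)\le r_z+\beta\varphi_+(\phi_z)+\eta+\beta b\le\varphi_+(\check Q^*(z))+\frac{3\kappa}H+\eta+\beta b\le Q^+(z).
\]
The last step uses $3\kappa/H+\eta\le11\kappa\bar\rho=(1-\beta)b$. Since $\varphi_-$ is nondecreasing and convex, the same computation gives $\mathcal H_{p_t}Q^-\ge Q^-$.

\emph{Step 3.} Suppose that $Q^--a\le\check Q_s\le Q^++a$ for some $a\ge0$ and $s\ge n-1$. By monotonicity and Step 2, each entry updated at time $s+1$ lies between $Q^--\beta a$ and $Q^++\beta a$. The assumed bounds thus persist at all later times. From time $s+T_{\rm cov}$ on, they hold with $\beta a$ in place of $a$. They hold at $s=n-1$ with $a=2$, and $T-(n-1)\ge T/2$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}
The bound on $|\Z|=|\check S||\check A|^{|S|}$ follows from Lemma \ref{lem:grid}(i). Propositions \ref{prop:disc} and \ref{prop:stat} give \eqref{eq:main}.

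In case (i), put $x:=\beta\sqrt k$. If $x<1$, Cauchy--Schwarz gives
\[
\mathcal E(h)\le\sqrt2\,h\sum_tx^t\sqrt{t+1}\le\sqrt2\,h\Big(\sum_tx^t\Big)^{1/2}\Big(\sum_t(t+1)x^t\Big)^{1/2}=\frac{\sqrt2\,h}{(1-x)^{3/2}}.
\]
If $x\ge1$, then $k>1$. Splitting the sum at $t_0:=\lceil2\log(1/h)/\log k\rceil$ gives
\[
\mathcal E(h)\le h\sqrt{\frac{2k}{k-1}}\sum_{t<t_0}x^t+H\beta^{t_0}.
\]
Since $\beta^{t_0}\le h^{2\theta}$ and $hx^{t_0}\le\sqrt k\,h^{2\theta}$, the other two lines of \eqref{eq:regimes} follow. In case (ii), $\mathcal E(h)\to0$ by dominated convergence. If $\beta\ell<1$, then $\sum_t\beta^t\sum_{i\le t}\ell^i=H/(1-\beta\ell)$, so $\mathcal E(h)=O(h)$.

For the corollary, note that $\Gamma\le2(|E^0|+\log(1/\delta))$. This gives the rate in probability. It also shows that, for the stated $T$, each of the last two terms of \eqref{eq:main} is at most $\varepsilon/2$. The almost sure statement follows from the Borel--Cantelli lemma with $\delta=T^{-2}$. \qed

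\subsection{Proof of Theorem \ref{thm:table}}
Let $K:=\lceil k\rceil$, and let $(w_j)$ be the law of a random variable $J\in\{\lfloor k\rfloor,K\}$ with mean $k$. Then $\Var(J)\le k-1$. The models below do not depend on the common noise.

\smallskip\noindent\emph{Part (i), Step 1: an amplifier.} Let $V$ be the size of generation $b$ of a Galton--Watson process with offspring law $(w_j)$. Then $\E V=k^b$ and
\[
\E V^2\le k^{2b}\Big(1+\frac{\Var(J)}{k(k-1)}\Big)\le2k^{2b}.
\]
Let $Y$ be a sum of $V$ independent signs of mean $u\in[-1,1]$, and put $\Psi(u):=\E_u[\sgn Y]$, with $\sgn0=0$. The function $\Psi$ is an odd polynomial, and it is nondecreasing by monotone coupling. Differentiating the density $\prod_i(1+u\xi_i)$ of the signs $\xi_i$ gives $\Psi'(0)=\E_0|Y|$. We have $\E_0Y^2=k^b$ and $\E_0Y^4\le3\E V^2\le6k^{2b}$. By H\"older's inequality,
\[
\Psi'(0)\ge\frac{(\E_0Y^2)^{3/2}}{(\E_0Y^4)^{1/2}}\ge\frac{k^{b/2}}{\sqrt6}>\frac{k^{b/2}}3=:\lambda.
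\]
As $b\to\infty$, $b\log(1/\beta)/\log\lambda\to2\theta$. Fix $b$ so that $\lambda>1$ and
\[
\gamma':=\min\{1,\ b\log(1/\beta)/\log\lambda\}<\gamma.
\]
Choose $u_*\in(0,1]$ with $\Psi(u)\ge\lambda u$ on $[0,u_*]$. By monotonicity and induction, the iterates of $\Psi$ satisfy
\begin{equation}\label{eq:amp}
\Psi^l(u)\ge\min\{\lambda^lu,u_*\},\qquad u\in[0,1],\ l\ge0.
\end{equation}

\smallskip\noindent\emph{Step 2: two inputs that share an entry.} Identify a subset of $S$ with
\[
S_1:=\{(i,y)\in\mathbb Z^2:0\le i<b,\ |y|\le K^i\}.
\]
Put $S_0:=S\setminus S_1$ and $D':=|S_0||A|-1$. Since $D/D'\le1+|S_1|/(|S_0|-1)$, we have $D'\ge1$ and $\gamma'/D'\le\gamma/D$ once $|S|$ is large.

Let $M:=\lceil N^{1/D'}\rceil$. There are $(M+1)^{D'}>N$ laws on $S_0\times A$ whose first $D'$ coordinates lie in $\{0,1,\dots,M\}/(D'M)$. Write each of them as $\mu\hot\pi$. Two of the resulting pairs, say $(\mu_0,\pi_0)$ and $(\mu_1,\pi_1)$, have the same image under $\iota$. Call their laws $\Lambda_0$ and $\Lambda_1$. After exchanging them if needed, there is $x_0\in S_0\times A$ with
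\[
u_0:=\Lambda_1(x_0)-\Lambda_0(x_0)\ge\frac1{D'M}\ge\frac{N^{-1/D'}}{2D'}.
\]

\smallskip\noindent\emph{Step 3: the model.} Consider a group of $j\le K$ agents with states $(i,y_1),\dots,(i,y_j)\in S_1$, for a common $i$. If $i<b-1$, the output is $(i+1,y_1+\dots+y_j)$. If $i=b-1$, it is $(0,\sgn(y_1+\dots+y_j))$, with ties broken by a fair sign. For any other group, with first member $x$, the output is $(0,\xi)$, where $\xi$ is a sign of mean $\mathbf 1_{\{x=x_0\}}-\Lambda_0(x_0)$. An agent earns $y/2$ in state $(0,y)$ and nothing elsewhere. This model has order $k$, and $L=1$ is admissible.

Start from $\Lambda_0$ or $\Lambda_1$. At time $1$ the population is concentrated on $(0,\pm1)$, with mean sign $u=0$ or $u=u_0$ respectively. Later actions have no effect. At time $1+lb$ the population is again concentrated on $(0,\pm1)$, with mean sign $\Psi^l(u)$. No reward is earned at other times. Hence
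\[
Q^*(\mu_0,\pi_0)=0,\qquad Q^*(\mu_1,\pi_1)=\frac\beta2\sum_{l\ge0}\beta^{lb}\Psi^l(u_0).
\]
Keep either the term $l=0$ or the term $l=\lceil\log(1/u_0)/\log\lambda\rceil$. By \eqref{eq:amp},
\[
Q^*(\mu_1,\pi_1)\ge\tfrac12\beta^{b+1}u_*\,u_0^{\gamma'}\ge2cN^{-\gamma/D},
\]
with $c>0$ independent of $N$ and $\iota$. A table assigns the same value to both pairs, so it errs by at least $cN^{-\gamma/D}$ at one of them.

\smallskip\noindent\emph{Part (ii).} Fix distinct $s_0,s_1\in S$. Let the output be $s_1$ if some member of the group is in state $s_1$, and $s_0$ otherwise. Let the reward be the mass at $s_1$. If $x_t$ denotes this mass at time $t$, then $Q^*=\sum_t\beta^tx_t$. Moreover $x_{t+1}=1-\E(1-x_t)^J$, so the Bonferroni inequalities give
\[
kx_t(1-K^2x_t)\le x_{t+1}\le kx_t.
\]
Let $c_0:=(k-1)/(2K^2)$ and $0<x_0\le c_0$. As long as $k^tx_0\le c_0$, we obtain
\[
x_t\ge k^tx_0\Big(1-K^2\sum_{i<t}k^ix_0\Big)\ge\tfrac12k^tx_0.
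\]
At the last such $t$ we have $x_t\ge c_0/(2k)$ and $\beta^t=k^{-t\theta}\ge x_0^\theta$. Thus $Q^*\ge\max\{x_0,c_0x_0^\theta/(2k)\}$, whereas $Q^*(\delta_{s_0},\cdot)=0$.

Distinct points of the uniform grid are at $W_1$-distance at least $\underline\Delta/n$. For $x_0:=\min\{c_0,\underline\Delta/(3\Delta)\}/n$, the map $\iota_n$ therefore sends both $\delta_{s_0}$ and $(1-x_0)\delta_{s_0}+x_0\delta_{s_1}$ to $\delta_{s_0}$. The claim follows. \qed

\subsection{Proof of Theorem \ref{thm:samples}}
Half of the population will encode a subset of $E^0$. The other half waits for the common noise to fall in that subset.

\smallskip\noindent\emph{Step 1: the model.} Let $E^0:=\{o\}\cup(\{1,\dots,n\}\times\{\pm1\})$, embedded with all pairwise distances equal to $1$, and let $m:=\rho^{1/q}$. The Wasserstein ball is then the total variation ball of radius $\rho$. Let $\Sigma\subset\{\pm1\}^n$ be a maximal set with pairwise Hamming distances at least $n/4$. Maximality and Hoeffding's inequality give $|\Sigma|\ge\mathrm e^{n/8}$, and in particular $|\Sigma|\ge2$. For $\sigma\in\Sigma$, put
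\[
B_\sigma:=\{(i,\sigma_i):1\le i\le n\},\qquad u_\sigma:=\mathbf 1_{B_\sigma}/(2n).
\]
Then $\|u_\sigma-u_\tau\|_1\ge\frac14$ for $\sigma\ne\tau$.

Take $S:=E^0\times\{0,1\}$ and $A:=\{\text{hold},\text{draw}\}$. An agent at $(e,0)$ never moves and earns nothing. An agent at $(e,1)$ stays there if she holds, and moves to $(e',1)$ if she draws and the common noise is $e'$. Her reward at $(e,1)$ is
\[
\max_{\sigma\in\Sigma}\mathbf 1_{B_\sigma}(e)\big(1-4\|\Lambda^0-u_\sigma\|_1\big)^+,\qquad\Lambda^0(e):=\Lambda(\{(e,0)\}\times A).
\]
This reward lies in $[0,1]$ and is $8$-Lipschitz in $\Lambda$ for $\TV$, so $L=9$ is admissible. When $\Lambda^0=u_\sigma$, it equals $\mathbf 1_{B_\sigma}(e)$.

\smallskip\noindent\emph{Step 2: the value.} The laws that equal $u_\sigma$ on $E^0\times\{0\}$ form an invariant set. For such a law, let $a\in[0,\frac12]$ be the mass of $B_\sigma\times\{1\}$. Let $y:=(\hp(B_\sigma)-\rho)^+$, which is the least mass of $B_\sigma$ over the ball. We claim that on this set $v^*$ equals
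\[
v(a):=Ha+H\big(\tfrac12-a\big)\chi(y),\qquad\chi(y):=\frac{\beta y}{1-\beta+\beta y}.
\]
The function $v$ is increasing. The next value of $a$ is at most $\frac12$ if the noise lies in $B_\sigma$, and at most $a$ otherwise. Holding exactly on $B_\sigma$ attains both bounds. The Bellman operator therefore sends $v$ to $a+\beta(yH/2+(1-y)v(a))$. This equals $v(a)$, because $\chi(y)=\beta(y+(1-y)\chi(y))$. Uniqueness of the fixed point on the invariant set proves the claim. In particular, if $\mu_\sigma$ puts its remaining mass $\frac12$ at $(o,1)$, then $v^*(\mu_\sigma)=\frac H2\chi(y)$.

\smallskip\noindent\emph{Step 3: testing.} Note that $\bar\rho\le\frac12$. Put $\eta:=80\varepsilon/(H^2\bar\rho)$, so that $\bar\rho\eta\le1/(2H)$ and $\eta\le\frac12$. For $\tau\in\Sigma$, define a reference law by
\[
\hp_\tau(i,\pm1):=\frac{\bar\rho}n(1\pm\eta\tau_i),\qquad\hp_\tau(o):=1-2\bar\rho.
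\]
Under $\hp_\tau$, the parameter of Step 2 is $y=1/H+\bar\rho\eta\langle\sigma,\tau\rangle/n\in[0,3/(2H)]$. On this interval $\chi'\ge H/9$, since $\beta\ge\frac34$. For $\tau\ne\sigma$ we have $\langle\sigma,\tau\rangle\le n/2$. So the values of $v^*(\mu_\sigma)$ under $\hp_\sigma$ and $\hp_\tau$ differ by at least $H^2\bar\rho\eta/36>2\varepsilon$.

Let $G_\tau$ be the event that the estimate is uniformly within $\varepsilon$ of the $Q$-function for $\hp_\tau$. These events are disjoint, and $\mathbb P_\tau(G_\tau)\ge1-\delta$. Fix $\sigma$. Some $\tau\ne\sigma$ then has $\mathbb P_\sigma(G_\tau)\le\delta/(|\Sigma|-1)$. Moreover,
\[
\KL(\hp_\tau\|\hp_\sigma)\le2\bar\rho\eta\log\frac{1+\eta}{1-\eta}\le8\bar\rho\eta^2.
\]
Apply the data processing inequality to the indicator of $G_\tau$. As $\delta\le\frac14$ and $|\Sigma|\ge2$,
\[
8T\bar\rho\eta^2\ge(1-\delta)\log\frac{|\Sigma|-1}\delta-\log2\ge\frac14\log\frac{|\Sigma|-1}\delta\ge\frac14\Big(\frac n8+\frac12\log\frac1\delta\Big).
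\]
Substituting $\eta$, and using $H^4\bar\rho=H^3+\rho H^4$ and $n\ge|E^0|/3$, completes the proof. \qed

\end{document}
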